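# The Value of Adaptive Clipping in Differentially Private Learning under Symmetric Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods such as AdaSig change the clipping function during differentially private training. We determine how much this can gain under centrally symmetric gradient noise, the setting in which AdaSig is analyzed. We score a clipping rule by its *descent*, the inner product of the true gradient with the mean clipped gradient.

An oracle that picks the best sigmoid slope from a range of ratio $\kappa$ beats the best fixed rule by a worst-case factor of exactly $1+c_0\ln\kappa$, where $c_0\approx0.448$. We give this fixed rule in closed form. For large datasets and long runs, the logarithm is also unavoidable in the convergence rate of DP-SGD with a constant learning rate and a fixed monotone rescaling of the gradient norm.

When sample gradients are much longer than the true gradient, a rule that sees only the distribution of their norms comes within a factor approaching 2 of every concave clipping function. The factor 2 is optimal among monotone rescalings, and no single slope or threshold determined by the norms achieves a bounded factor.

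Finally, for smooth non-convex losses and independent batches, we give a private algorithm that needs no noise scale or gradient bound. With any fixed confidence, every concave clipping function has descent $O(\sqrt{(d+\log^3(N\epsilon))\log(1/\delta)}/(N\epsilon))$ at its output, where $N$ is the number of samples and $d$ is the dimension.

## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) maps each sample gradient into a ball, sums the results, and adds Gaussian noise [2]. The map changes both the direction and the length of the aggregated gradient. Moradi Kalarde, Bereyhi, Liang and Dong [1] propose to balance these two effects with AdaSig, which rescales a gradient of norm $r$ to norm

$$\psi_\alpha(r)=\tanh(\alpha r/2) \tag{1}$$

and updates the slope $\alpha$ during training.

Their experiments favor adaptation, but their convergence theorem does not measure its benefit. The theorem initializes $\alpha$ at the scale of the problem and keeps it within a constant factor of that value. This leaves two questions. How much could a perfect slope update gain over a well-designed fixed rule? Can a private algorithm collect that gain?

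To answer them, let $g$ be the true gradient, $m$ the mean clipped gradient at unit sensitivity, and $\phi$ the angle between them. The *descent*

$$D=\langle g,m\rangle=\|g\|\,\|m\|\cos\phi \tag{2}$$

combines magnitude and direction. It is the first-order decrease of the loss, which the slope update in [1] is designed to increase.

**Contributions** All results below assume symmetric noise, as in [1]. A *profile* is a nondecreasing rescaling of the gradient norm.

- We find the fixed rule that competes best with an oracle slope from a range of ratio $\kappa$. Its ratio is exactly $1+c_0\ln\kappa$, and no bounded clipping map does better (Theorem 4.1).
- When noise dominates the true gradient, averaging normalization with one threshold computed from the norm distribution is asymptotically 2-competitive with every concave profile. For $d\ge2$, no profile computed from the norms does better. A single slope or threshold determined by the norms can lose an unbounded factor, and so can the slope that maximizes $\|m\|$ (Theorems 5.1 and 5.2).
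- If the noise level is known only up to a factor $\kappa$, the best fixed profile pays $\Theta(\log\kappa)$ in the squared gradient norm. This holds for constant learning rates, large datasets and long runs (Theorem 7.1).
- We give a private algorithm that attains the rate of [1], in probability, against all concave profiles at once. It needs no bound on the gradient or the noise. The price is a constant factor and a polylogarithmic term added to the dimension (Theorem 7.2).

## 2 Related Work

**Clipping under Symmetric Noise** Symmetry makes the descent nonnegative. This is known for vanilla clipping [7], automatic clipping (Auto-S) [5], the sigmoid [1], and broad classes of nonlinearities [11]. We borrow from these works the device of pairing a sample with its reflection. Their guarantees bound the descent of the function being run. Ours compare it with the best function for the current noise distribution.

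**Adaptive Clipping** Thresholds have been adapted through quantiles [4, 17], hypergradients [9], and private histograms of the norms [18]. We also use such a histogram, but with a different selection criterion and a different clipping function. Varying the privacy budget between iterations appears in [12]. Guarantees relative to the best threshold are known for one-shot sums and histograms [3, 13], where the objective is estimation error. Private tuning [14] selects among whole training runs.

**Unknown Scale** The closest work in aim is that of Sanabria [15], who finds minimax bounded responses to noisy scalar gradients of unknown scale. That work is non-private and measures additive regret against the noiseless step. Carmon and Hinder [6] study the price of unknown parameters in non-private convex optimization.

Our fixed rule normalizes an upper envelope, as in Shtarkov's construction for universal coding [16]. The hard norm distribution in Theorem 5.2 is modeled on the equal-revenue distribution from auction theory [10]. Lower bounds for SGD with Gaussian noise, related to Lemma D.1, appear in [8].

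## 3 Background and Preliminaries

**Clipping Rules** A *clipping map* is a Borel map $\Phi$ from $\mathbb R^d$ to its unit ball. A *profile* is a nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$. It defines the map $\Phi(v)=\psi(\|v\|)v/\|v\|$, with $\Phi(0)=0$.

Concave profiles include the sigmoid (1), the Auto-S profile $r/(r+s)$, and

$$h_C(r)=\min\{r/C,1\}\quad(C>0),\qquad h_0(r)=\mathbf 1\{r>0\}.$$

These last two are vanilla clipping and normalization.

A law $P$ of the sample gradient $v$ is *symmetric* with center $g$ if $v$ and $2g-v$ have the same distribution. We write

$$m_\Phi=\mathbb E\,\Phi(v),\qquad D_\Phi(P)=\langle g,m_\Phi\rangle,\qquad F(C)=\Pr\{\|v\|\le C\},$$

and use $m_\psi$ and $D_\psi$ for profiles. The *oracle descent* $D^\star(P)$ is the supremum of $D_\psi(P)$ over all concave profiles.

**Learning Model** A *round* draws a Poisson batch of expected size $B\ge1$ from $N$ samples and releases

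$$\frac1B\Big(\sum_i\Phi(v_i)+\mathcal N(0,\sigma^2I)\Big).$$

An iteration of DP-SGD subtracts $\lambda$ times one release from the parameter $\theta$. Our convergence results use two assumptions, which correspond to Assumptions 7.1, 7.2 and 7.4 of [1].

**Assumption 3.1.** The loss $L$ is $\beta$-smooth and bounded below by $L^\star$, and $L(\theta_0)-L^\star\le\Lambda$.

**Assumption 3.2.** Given the past and the batch size, the sample gradients in a round at $\theta$ are i.i.d. from a symmetric law $P_\theta$ with center $\nabla L(\theta)$.

For a horizon $T$, define $\tau$, $n$ and $\Gamma$ by

$$\tau=\frac\sigma B=\frac{\sqrt T}{n},\qquad \Gamma=\frac{\sqrt{\beta\Lambda d}}{n}. \tag{3}$$

We assume $n\ge1$. Section 6 shows that privacy allows $n$ of order $N\epsilon/\sqrt{\log(1/\delta)}$, so $\Gamma$ is the rate in [1, Corollary 7.6].

A release has mean $m_\Phi$ and total variance at most $1+d\tau^2$. Smoothness therefore gives

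$$\mathbb E[L(\theta_{t+1})-L(\theta_t)\mid\theta_t]\le-\lambda D_\Phi(P_{\theta_t})+\tfrac12\beta\lambda^2(2+d\tau^2). \tag{4}$$

The clipping rule enters this bound only through its descent.

## 4 Envelope Clipping

Let $\Psi$ be a family of continuous concave profiles, and put $D_\Psi=\sup_{\psi\in\Psi}D_\psi$. Using right derivatives, define

$$E(r)=\sup_{\psi\in\Psi}\psi'(r),\qquad K=\int_0^\infty E(r)\,dr,\qquad \psi_{\rm env}(r)=\frac1K\int_0^rE(s)\,ds. \tag{5}$$

**Theorem 4.1.** *Suppose $0<K<\infty$, and let $d\ge1$.*

1. *Every symmetric law satisfies $D_\Psi(P)\le K\,D_{\psi_{\rm env}}(P)$.*
2. *For every $0<K'<K$, there is a finitely supported random symmetric law $P$ such that $\mathbb E\,D_\Psi(P)>K'\,\mathbb E\,D_\Phi(P)$ for every clipping map $\Phi$. If only profiles are considered, the center of $P$ can be taken to be deterministic.*

*Proof.* See Appendix B. $\square$

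Part 2 extends to any random rule independent of $P$. In particular, if the noise law is redrawn independently at each iteration, it covers every method that chooses its profile from earlier iterations, including AdaSig.

**Illustrative Example** Let $\Psi$ consist of the sigmoids with $\alpha\in[\alpha_-,\alpha_+]$, and put $\kappa=\alpha_+/\alpha_-$. With $z=\alpha r/2$ we have $r\psi_\alpha'(r)=z\operatorname{sech}^2z$. This function is unimodal, with maximum $c_0\approx0.448$ at $z_0\approx0.772$. The same constant appears in [1, Lemma 5.1] as a sensitivity bound.

Setting $r_1=2z_0/\alpha_+$ gives

$$K\psi_{\rm env}(r)=\begin{cases}\tanh(\alpha_+r/2),&r\le r_1,\\ \tanh z_0+c_0\ln(r/r_1),&r_1\le r\le\kappa r_1,\\ \tanh(\alpha_-r/2)+c_0\ln\kappa,&r\ge\kappa r_1,\end{cases}\qquad K=1+c_0\ln\kappa. \tag{6}$$

Thus a perfect slope update over two orders of magnitude gains at most a factor $3.07$ over (6). The same computation gives $K=1+\ln\kappa$ for vanilla clipping and $K=1+\frac14\ln\kappa$ for Auto-S.

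## 5 DP-SGD with Two-Level Clipping

### 5.1 Choosing the Profile from Gradient Norms

The oracle depends on the directions of the sample gradients. We show that their norms suffice up to a constant factor.

For $\omega>0$, call a symmetric law *$\omega$-noise-dominated* if $0<2\|g\|\le\omega\|v\|$ almost surely.

**Theorem 5.1.** *Let $P$ be $\omega$-noise-dominated, and let $\hat C$ maximize $F(C)/C$ over $C>0$. The two-level profile $\psi=\frac12(h_0+h_{(1+\omega)\hat C})$ satisfies*

$$D^\star(P)\le2(1+\omega)^2D_\psi(P).$$

**Theorem 5.2.** *Let $d\ge2$ and $\omega,\xi>0$. There are two $\omega$-noise-dominated laws, with the same center and the same norm distribution, for which the following hold.*

1. *Every profile has $D_\psi\le(\frac12+\xi)D^\star$ on at least one of them.*
2. *Every sigmoid and every $h_C$, $C\ge0$, has $D_\psi\le\xi D^\star$ on at least one of them.*

*There are also a symmetric law and a compact interval of slopes on which every maximizer $\hat\alpha$ of $\|m_{\psi_\alpha}\|$ satisfies $D_{\psi_{\hat\alpha}}<\xi\max_\alpha D_{\psi_\alpha}$.*

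*Proofs.* See Appendix C. $\square$

Normalization is best when the noise is orthogonal to $g$, and the second level handles noise parallel to $g$. Part 2 applies to every quantile rule.

The last statement concerns the criterion in [1, Eq. (16)], which replaces the true gradient by the clipped one. At fixed $\theta$ and $\alpha$, the means of the two vectors in that update have inner product proportional to $\partial_\alpha\|m_{\psi_\alpha}\|^2$. Even exact maximization of this criterion can lose an unbounded factor.

### 5.2 A Private Algorithm for All Symmetric Laws

To remove noise domination, we fix a target descent $\gamma$. We score a threshold $C$ that leaves mass $q$ unclipped by

$$w(C,q)=\min\{q/2,\sqrt{q\gamma/C}\}. \tag{7}$$

By Lemma A.1(e), $h_{2C}$ has descent at least $\gamma/4$ whenever $\|g\|\,w(C,F(C))\ge\gamma$. Maximizing the score therefore requires no knowledge of $\|g\|$.

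The best threshold may leave very little mass unclipped. The algorithm holds $\theta$ fixed until it resolves that mass, and then spends equally many rounds on the gradient. Set

$$J=\lceil\log_2(2T)\rceil,\qquad C_j=2^j\gamma\quad(1\le j\le J),\qquad \eta_k=7J\tau/\sqrt k.$$

A *histogram round* replaces $\Phi(v)$ by the $j$-th basis vector of $\mathbb R^J$, where $j$ is the least index with $\|v\|\le C_j$. It uses the zero vector if there is no such index.

---

**Algorithm 1** DP-SGD with two-level clipping

**Input:** $T,B,\sigma,\lambda,\gamma$ and the initial point $\theta=\theta_0$.

While fewer than $T$ gradient rounds have been run:

1. For $k=1,2,\dots$, until $\hat w\ge\eta_k$ or $k=T$:
   - Run one histogram round at $\theta$.
   - Let $\hat F_j$ be the sum of the first $j$ coordinates of the average of these $k$ releases.
   - Set $\hat w=\max_jw(C_j,(\hat F_j-\eta_k)_+)$, and let $\hat C$ be a maximizing $C_j$.
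2. Run $k$ gradient rounds at $\theta$ with the profile $\frac12(h_0+h_{2\hat C})$.
3. Subtract $\lambda$ times the sum of these gradient releases from $\theta$.

**Output:** choose one of the first $T$ gradient rounds uniformly, and return the point $\hat\theta$ at which it was run.

---

## 6 Privacy Analysis

We use [2, Theorem 1]. It provides constants $u,\nu$ such that, for sampling rate $q$ and $\epsilon<uq^2T'$, the adaptive composition of $T'$ subsampled Gaussian mechanisms of unit sensitivity is $(\epsilon,\delta)$-differentially private whenever $\sigma\ge\nu q\sqrt{T'\log(1/\delta)}/\epsilon$.

**Proposition 6.1.** *If $\epsilon<4u(B/N)^2T$ and $n=N\epsilon/(2\nu\sqrt{\log(1/\delta)})$ in (3), then Algorithm 1 is $(\epsilon,\delta)$-differentially private. No assumption on the data is needed.*

*Proof.* There are fewer than $2T$ gradient rounds and equally many histogram rounds. Each has sensitivity at most one and is determined by earlier releases. Pad the sequence with zero queries and take $T'=4T$. $\square$

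## 7 Convergence Analysis

We first show that the logarithm in Theorem 4.1 appears in the actual convergence rate. Let $\mathcal C(\zeta)$ be the class of problems satisfying Assumptions 3.1 and 3.2 in which, at every $\theta$,

$$\|g\|\le\zeta\qquad\text{and}\qquad\Pr\{\|v-g\|\le\zeta\}\ge\tfrac12.$$

For DP-SGD, let $\hat\theta$ be uniform on $\theta_0,\dots,\theta_{T-1}$.

**Theorem 7.1.** *Let $\zeta_0>0$, $\kappa\ge2$ and $T\ge10^4n^2$.*

1. *There are one profile and one learning rate such that, for every $\zeta\in[\zeta_0,\kappa\zeta_0]$ and every problem in $\mathcal C(\zeta)$,*
$$\mathbb E\|\nabla L(\hat\theta)\|^2\le20(1+c_0\ln\kappa)\,\zeta\Gamma.$$
2. *Suppose $\Gamma\ln\kappa\le\min\{\zeta_0,\beta\Lambda/(100\kappa\zeta_0)\}$. For every profile, there are $\zeta\in[\zeta_0,\kappa\zeta_0]$ and a problem in $\mathcal C(\zeta)$ with convex $L$ such that, for every constant learning rate,*
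$$\Pr\Big\{\|\nabla L(\hat\theta)\|^2\ge\frac{\ln\kappa}{110}\,\zeta\Gamma\Big\}\ge\frac14.$$

*Proof.* See Appendix D. $\square$

Algorithm 1 removes the dependence on $\kappa$.

**Theorem 7.2.** *Let Assumptions 3.1 and 3.2 hold, and let $T\ge n^2$ and $0<p<1/2$. Run Algorithm 1 with*

$$\gamma_0=\frac{\sqrt{\beta\Lambda(d+32000J^3)}}{n},\qquad\lambda=\frac{\Lambda}{\gamma_0T},\qquad\gamma=\frac{40\gamma_0}{p}.$$

*With probability at least $1-2p-1/T$,*

$$D^\star(P_{\hat\theta})\le17\gamma. \tag{8}$$

*Proof.* See Appendix E. $\square$

For $T=\lceil n^2\rceil$ we have $J=O(\log(2n))$. For fixed $p$ and $d\ge J^3$, the bound is $O(\Gamma)$. DP-SGD with a constant learning rate cannot improve this order even if an oracle supplies its profiles (Remark D.2).

**Corollary 7.3.** *Let $g=\nabla L(\hat\theta)$ and $v\sim P_{\hat\theta}$. On the event (8), simultaneously for all $r>0$,*

$$\Pr\{\|v-g\|\le r\}\,\|g\|^2\le17\gamma\,(r+\|g\|). \tag{9}$$

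*In particular, $\|g\|^2\le68\gamma\hat\zeta+(34\gamma)^2$, where $\hat\zeta$ is a median of $\|v-g\|$.*

*Proof.* If $\|v-g\|\le r$, the threshold $r+\|g\|$ clips neither $v$ nor $2g-v$. Lemma A.1(a) then gives (9). For the last claim, let $r\downarrow\hat\zeta$ and use $34\gamma\|g\|\le\frac12\|g\|^2+\frac12(34\gamma)^2$. $\square$

Theorem 7.5 of [1] gives an in-expectation counterpart of (9) for one value of $r$. That value must exceed a global gradient bound, and it is used to initialize the slope. Here all values of $r$ are covered at once, and only the noise at the returned point matters.

## 8 Conclusions

Under symmetric noise, the worst-case advantage of an oracle slope over the best fixed rule is exactly $1+c_0\ln\kappa$. A private algorithm can collect this advantage, up to constants and an additive polylogarithmic term in the dimension, by observing gradient norms and combining two clipping levels.

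The upper bounds rely on symmetry, and the oracle $D^\star$ ranges over concave profiles only. We have not optimized the constants in Section 7 or evaluated the methods experimentally.

# APPENDIX

Appendix A collects inequalities for reflected pairs. Appendices B and C prove the competitive ratios, and Appendices D and E prove the convergence results.

## A Preliminaries on Reflected Pairs

Fix a symmetric law and put $x=\|g\|$ and $v'=2g-v$. Let $a\ge b$ be the norms of $v$ and $v'$ in decreasing order. Let $c$ be the cosine of the angle between them, with $c=-1$ if $b=0$. Then $a-b\le2x$ and

$$\Pr\{a\le C\}\le F(C)\le\Pr\{b\le C\}\le2F(C).$$

For a profile $\psi$ with map $\Phi$, put $y=\frac12(\Phi(v)+\Phi(v'))$, so that $m_\psi=\mathbb Ey$. Expanding inner products gives

$$4\langle g,y\rangle=(a-b)(\psi(a)-\psi(b))+(1+c)(a\psi(b)+b\psi(a)), \tag{10}$$

$$4\|y\|^2=(\psi(a)-\psi(b))^2+2(1+c)\psi(a)\psi(b), \tag{11}$$

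$$4x^2=(a-b)^2+2(1+c)ab. \tag{12}$$

**Lemma A.1.** *The following hold for every $C>0$.*

(a) *The quantity $\langle g,y\rangle$ is linear in $\psi$. It is nonnegative for any function $\psi$ that vanishes at zero and is nondecreasing on $[0,a]$. It equals $x^2/C$ if $\psi(r)=r/C$ on $[0,a]$.*

(b) $D^\star=\sup_{C'\ge0}D_{h_{C'}}$.

(c) *If $\psi$ is a concave profile and $a>0$, then $\|y\|^2\le2\langle g,y\rangle/a$.*

(d) $D_{h_C}\le D_{h_0}+\Pr\{b\le C\}\min\{x^2/C,x/2\}$.

(e) $D_{h_{2C}}\ge\frac14F(C)\min\{x^2/C,x/2\}$.

*Proof.* Part (a) follows from (10) and (12).

For (b), every concave profile can be written as $\psi(0+)h_0+\int_0^\infty h_C\,C\,d(-\psi')(C)$. The weights are nonnegative and sum to $\psi(\infty)\le1$. Now apply (a).

For (c), concavity gives $\psi(b)\ge(b/a)\psi(a)$, so $\psi(a)-\psi(b)\le(a-b)/a$. Also $\psi(a)\psi(b)\le\psi(b)$. Compare (10) and (11) term by term.

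For (d), the second term of (10) is no larger for $h_C$ than for $h_0$. For $h_C$, the first term vanishes if $b>C$, and it is always at most $\min\{4x^2/C,2x\}$.

For (e), consider a pair with $b\le C$. If $a\le2C$, then $\langle g,y\rangle=x^2/(2C)$. Otherwise put $t=a-b$. Since $h_{2C}(a)=1$ and $h_{2C}(b)=b/(2C)\le1/2$, equations (10) and (12) give

$$4\langle g,y\rangle\ge\frac t2+\frac{4x^2-t^2}{4C}\ge\min\{x^2/C,x\}.$$

The last step uses concavity in $t\in[0,2x]$. All other pairs contribute nonnegatively. $\square$

## B Proof of Theorem 4.1

For $\psi\in\Psi$, the function $K\psi_{\rm env}-\psi$ vanishes at zero and is nondecreasing. Lemma A.1(a) proves part 1.

For part 2, fix $x>0$ and an integer $M$. For $1\le j\le M$, let $P_j$ be uniform on $\{2jxe_1,-2(j-1)xe_1\}$. Its center is $xe_1$. Let $\bar P_j$ be its image under $v\mapsto-v$, and draw $P$ uniformly from these $2M$ laws.

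Given $\Phi$, put $f(r)=\frac12\langle e_1,\Phi(re_1)-\Phi(-re_1)\rangle$. Then $f(0)=0$, $f\le1$, and

$$\tfrac12\big(D_\Phi(P_j)+D_\Phi(\bar P_j)\big)=\tfrac x2\big(f(2jx)-f(2(j-1)x)\big).$$

The sum over $j$ telescopes, so $\mathbb E\,D_\Phi(P)\le x/(2M)$.

For $\psi\in\Psi$, concavity gives $D_\psi(P_j)=D_\psi(\bar P_j)\ge x^2\psi'(2jx)$. Since $E$ is nonincreasing,

$$\mathbb E\,D_\Psi(P)\ge\frac{x^2}{M}\sum_{j=1}^ME(2jx)\ge\frac{x}{2M}\int_{2x}^{2(M+1)x}E(r)\,dr.$$

The integral exceeds $K'$ when $x$ is small and $Mx$ is large. Profiles have equal descent on $P_j$ and $\bar P_j$, so for them the laws $\bar P_j$ can be omitted. $\square$

## C Proofs of Theorems 5.1 and 5.2

### C.1 Proof of Theorem 5.1

The maximum $H$ of $F(C)/C$ is attained, because this function is upper semicontinuous, vanishes near zero, and tends to zero at infinity.

Noise domination gives $a\le b+2x\le(1+\omega)b$. Hence

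$$\Pr\{b\le C\}\le F((1+\omega)C)\le(1+\omega)CH.$$

By Lemma A.1(b) and (d), $D^\star\le D_{h_0}+(1+\omega)x^2H$.

If $\|v\|\le\hat C$, then $a\le(1+\omega)\hat C$. Lemma A.1(a) therefore gives $D_{h_{(1+\omega)\hat C}}\ge x^2H/(1+\omega)$. Combining the two bounds proves the theorem. $\square$

### C.2 Proof of Theorem 5.2

Let $M$ be large and put $\rho=e^{-M^2}/M$. Let $R$ have density $f/M$ on $[\rho,1/M]$ and density $f$ on $(1/M,1]$. The normalizing constant is $f=1+O(1/M)$. Take $g=xe_1$ with $0<x\le\rho\min\{\omega/2,1/(4M)\}$.

**Orthogonal Noise** Let $P^\perp$ be the law of $xe_1\pm\sqrt{R^2-x^2}\,e_2$, with a fair sign. Then

$$D_\psi(P^\perp)=x^2\,\mathbb E[\psi(R)/R]\le x^2f\,\big(M\psi(1/M)+\ln M\big).$$

Normalization achieves at least $x^2fM$, so

$$D_\psi(P^\perp)/D^\star(P^\perp)\le\psi(1/M)+(\ln M)/M. \tag{13}$$

**Parallel Noise** Consider either of the two intervals $[l,u]$ on which $R$ has a constant density $f'$. For $b\in[l,u-2x]$, split the mass $f'\,db$ equally between $(b+2x)e_1$ and $-be_1$. The resulting norm density is at most $f'$.

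Over both intervals, this leaves mass at most $4xf$ of the law of $R$ unassigned. Realize that remainder as in $P^\perp$. The resulting law $P^\parallel$ is symmetric about $g$, and its norm has the law of $R$. Both laws are $\omega$-noise-dominated.

The collinear pairs from $[l,u]$ contribute

$$\frac{xf'}2\int_l^{u-2x}\big(\psi(b+2x)-\psi(b)\big)\,db\le x^2f'\big(\psi(u)-\psi(l)\big)$$

to the descent. The remainder contributes at most $4x^3f/\rho\le x^2f/M$. All norms are at most one, so $D^\star(P^\parallel)\ge D_{h_1}(P^\parallel)=x^2$. Thus

$$D_\psi(P^\parallel)/D^\star(P^\parallel)\le1-\psi(1/M)+O(1/M). \tag{14}$$

Adding (13) and (14) proves part 1.

**One Slope or Threshold** If $\alpha\ge M^2$, or if $C\le1/M$, the right side of (14) is $O(1/M)$. Otherwise $\psi(r)\le\min\{M^2r,1\}$, so

$$\mathbb E[\psi(R)/R]\le f(1+2\ln M). \tag{15}$$

The ratio on $P^\perp$ is then $O((\ln M)/M)$. This proves part 2.

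**Maximizing the Magnitude** Let $v=xe_1\pm Ru$, where the unit vector $u$ makes an angle $\phi$ with $e_1$ and $\sin\phi=M^{-3/4}$. Let $\alpha\in[1,2/\rho]$, and put

$$A_\alpha=\mathbb E\psi_\alpha'(R),\qquad Q_\alpha=\mathbb E[\psi_\alpha(R)/R].$$

The Jacobian of the clipping map at $\pm Ru$ is $\psi_\alpha'(R)uu^{\mathsf T}+(\psi_\alpha(R)/R)(I-uu^{\mathsf T})$. Hence, as $x\to0$ and uniformly in $\alpha$,

$$\frac{\|m_{\psi_\alpha}\|^2}{x^2}\to A_\alpha^2\cos^2\phi+Q_\alpha^2\sin^2\phi,\qquad\frac{D_{\psi_\alpha}}{x^2}\to A_\alpha\cos^2\phi+Q_\alpha\sin^2\phi.$$

We always have $A_\alpha\le f$ and $Q_\alpha=O(M)$. For $\alpha\le M^2$, (15) makes the first limit $O(1)$. For $\alpha=2/\rho$, we have $Q_\alpha\ge M\tanh1$, so the first limit is $\Omega(\sqrt M)$.

For large $M$ and then small $x$, every maximizer of the magnitude therefore exceeds $M^2$. Such slopes have $A_\alpha=O(1/M)$, so their descent is $O(x^2/\sqrt M)$. In contrast, $A_1,Q_1\ge\psi_1'(1)>1/3$, so the slope $\alpha=1$ has descent at least $x^2/3$. $\square$

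## D Proof of Theorem 7.1

### D.1 Upper Bound

Use (6) with the slope range $[1/(\kappa\zeta_0),1/\zeta_0]$, and take $\lambda=\Lambda/(\Gamma T)$. Since $d\tau^2\ge2$, summing (4) gives $\mathbb E\,D_{\psi_{\rm env}}(P_{\hat\theta})\le2\Gamma$.

On $\mathcal C(\zeta)$, we have $a\le2\zeta$ with probability at least $1/2$. Also $\psi_{1/\zeta}'\ge1/(5\zeta)$ on $[0,2\zeta]$. Lemma A.1(a) gives $D_{\psi_{1/\zeta}}\ge\|g\|^2/(10\zeta)$. Theorem 4.1 completes the proof of part 1.

### D.2 A Small Mean Update Prevents Convergence

For $x>0$, put $\rho=x/\beta$ and $R=\Lambda/x$. Define

$$L(\theta)=\begin{cases}\beta\|\theta\|^2/2,&\|\theta\|\le\rho,\\x\|\theta\|-x\rho/2,&\|\theta\|\ge\rho,\end{cases}\qquad v=\nabla L(\theta)\pm\zeta e(\theta), \tag{16}$$

where the sign is fair, $e(\theta)=\theta/\|\theta\|$ and $e(0)=e_1$. Start at $\|\theta_0\|=R$. Assumptions 3.1 and 3.2 hold.

**Lemma D.1.** *Suppose $\tau\ge100$, $x^2\le10^{-4}\beta\Lambda$ and $\mu:=\Gamma/(50x)\le1$. Run DP-SGD on (16) with a constant learning rate and any profiles chosen before their batches are drawn. If the mean clipped gradient always has norm at most $\mu$, then $\Pr\{\|\nabla L(\hat\theta)\|=x\}\ge1/4$.*

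*Proof.* Write the update as $\theta_{t+1}=\theta_t-\lambda(X_te(\theta_t)+\tau z_t)$, where $z_t$ is standard Gaussian. The scalar $X_t$ has conditional mean at most $\mu$ in absolute value and conditional variance at most one. Put

$$\lambda_0=\frac{R}{4\mu T}=\frac{12.5\Lambda}{\Gamma T}.$$

*Case $\lambda\le\lambda_0$.* Iterating $\|\theta_{t+1}\|\ge\langle\theta_{t+1},e(\theta_t)\rangle$ gives $\|\theta_t\|\ge3R/4-\lambda Y_t$ for $t\le T$. Here $Y_t$ is a martingale with $\mathbb EY_t^2\le2\tau^2T$. Moreover,

$$\lambda\tau\sqrt T\le12.5Rx/\sqrt{\beta\Lambda d}\le R/8.$$

By Chebyshev's inequality, each iterate has norm at least $R/2\ge\rho$ with probability at least $1/2$.

*Case $\lambda>\lambda_0$.* Now $\lambda d\tau^2>12.5\Gamma/\beta=625\rho\mu$. Put

$$k=\Big\lceil\frac{400\rho^2}{\lambda^2d\tau^2}\Big\rceil,\qquad s=\lambda\tau\sqrt{kd}\ge20\rho.$$

We claim that $\lambda\mu k\le s/20$ and $k\le T/2$. Both are immediate if $k=1$. Otherwise $k\le800\rho^2/(\lambda^2d\tau^2)$, and

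$$\frac{\lambda\mu k}{s}\le\frac{\sqrt{800}}{625}<\frac1{20},\qquad\frac kT\le\frac{800}{12.5^2}\frac{x^2}{\beta\Lambda}<\frac12.$$

Consider $k$ steps starting at any time $t$. Their conditional means sum to a vector of norm at most $s/20$. Their centered sampling terms sum to a vector with second moment at most $\lambda^2k\le10^{-4}s^2$. This vector has norm above $s/20$ with probability at most $0.04$.

Outside that event, $\|\theta_{t+k}\|<\rho$ forces the Gaussian sum to lie within $3s/20$ of $\theta_t$. This sum has law $\mathcal N(0,(s^2/d)I)$ and is independent of $\theta_t$. Multiplying its maximal density by the volume of the ball bounds the probability by $(9e/400)^{d/2}<1/4$.

Every iterate from time $k$ onward therefore has norm at least $\rho$ with probability at least $1/2$. These are at least half of the iterates. $\square$

**Remark D.2.** If $\tau\ge100$ and $d\le n^2/4$, the lemma applies with $\zeta=0$, $x=\Gamma/50$ and $\mu=1$ to every sequence of profiles. Since $D^\star=\|g\|$ for noiseless gradients, it gives $D^\star(P_{\hat\theta})=\Gamma/50$ with probability at least $1/4$.

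### D.3 Choosing the Noise Level

Fix a profile $\psi$, and put $A=(\Gamma\ln\kappa)/100\le\zeta_0/100$. Define

$$r_0=\zeta_0,\qquad x_j=\sqrt{Ar_j}\le r_j/10,\qquad r_{j+1}=r_j+2x_j.$$

Let $M$ be the largest index with $r_M\le\kappa\zeta_0$. Then $r_M/r_0\ge\kappa/1.2\ge\sqrt\kappa$, and

$$\sum_{j<M}\frac1{x_j}=\frac1{2A}\sum_{j<M}\frac{r_{j+1}-r_j}{r_j}\ge\frac{\ln\kappa}{4A}=\frac{25}\Gamma.$$

The numbers $\mu_j=\frac12(\psi(r_{j+1})-\psi(r_j))$ sum to at most $1/2$. Hence some $j<M$ has $\mu_j\le\Gamma/(50x_j)$.

Use (16) with $x=x_j$ and $\zeta=r_j+x_j$. This problem belongs to $\mathcal C(\zeta)$. By monotonicity, at every point the mean clipped gradient has norm

$$\tfrac12\big(\psi(\zeta+\|g\|)-\psi(\zeta-\|g\|)\big)\le\mu_j.$$

The hypothesis of part 2 gives $x^2\le A\kappa\zeta_0\le10^{-4}\beta\Lambda$ and $(\Gamma/(50x))^2\le\Gamma/(25\zeta_0\ln\kappa)\le1$. Lemma D.1 therefore applies. Finally, $x^2=Ar_j\ge\zeta\Gamma(\ln\kappa)/110$. $\square$

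## E Proof of Theorem 7.2

An *iteration* means one pass through steps 1–3 of Algorithm 1. There are at most $T$ iterations, and $\tau\ge1$.

### E.1 Accuracy of the Histogram

Condition on the start of an iteration, and fix $j$ and $k$. The error $\hat F_j-F(C_j)$ is the sum of two terms. The first is a centered Gaussian of variance at most $J\tau^2/k$. The second is the deviation of a binomial variable of mean at most $kB$, divided by $kB$.

By the Gaussian tail bound and Bernstein's inequality, the absolute error is at most

$$\frac{\sqrt6J\tau+\sqrt{6J}+2J}{\sqrt k}\le\eta_k,$$

except with probability $4e^{-3J}$. Call the iteration *good* if this bound holds for every estimate it computes. Since $T\le2^{J-1}$, an iteration is bad with conditional probability at most $4JTe^{-3J}\le T^{-2}$.

Let $w^\star=\max_jw(C_j,F(C_j))$. After each histogram round of a good iteration,

$$\hat w\le w(\hat C,F(\hat C)),\qquad w^\star\le2\max\{\hat w,\eta_k\}. \tag{17}$$

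The first inequality holds because $(\hat F_j-\eta_k)_+\le F(C_j)$. For the second, take $j$ attaining $w^\star$. If $F(C_j)\le4\eta_k$, then $w^\star\le2\eta_k$. Otherwise $\hat F_j-\eta_k\ge F(C_j)/2$, and so $\hat w\ge w^\star/2$.

### E.2 Size of the Mean Update

Consider a good iteration that stops at $k$. Write $\eta=\eta_k$, and let $m$ and $D$ be the mean and descent of the chosen profile. We claim that

$$\|m\|^2\le\eta^2(648+32JD/\gamma). \tag{18}$$

This is trivial if $\eta\ge1$, so assume $\eta<1$. Then $k\ge2$, and the iteration did not stop at $k-1$. By (17), $w^\star\le2\eta_{k-1}\le3\eta$. Thus

$$F(C_j)\le\max\{6\eta,9\eta^2C_j/\gamma\}\qquad\text{for every }j.$$

Since $\eta^2\ge1/T$, each $C\in[\gamma/\eta,\gamma/\eta^2]$ has a grid point in $[C,2C]$. Therefore $F(C)\le18\eta^2C/\gamma$ on this interval. It follows that $\Pr\{a\le\gamma/\eta\}\le18\eta$ and

$$\mathbb E\Big[\frac{\mathbf 1\{a>\gamma/\eta\}}a\Big]\le\int_{\gamma/\eta}^\infty\frac{F(C)}{C^2}\,dC\le\frac{\eta^2}\gamma\Big(18\ln\frac1\eta+1\Big)\le\frac{8J\eta^2}\gamma.$$

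On $\{a\le\gamma/\eta\}$, use $\|y\|\le1$. On its complement, use Lemma A.1(c) and the Cauchy–Schwarz inequality. This gives $\|m\|\le18\eta+\sqrt{16J\eta^2D/\gamma}$, which implies (18).

### E.3 Decrease of the Loss

Put $V=(d+32000J^3)\tau^2$. Then

$$V\ge1+d\tau^2+648J\eta_1^2,\qquad\beta\lambda V=\gamma_0\le\gamma,\qquad\lambda\gamma_0T=\Lambda.$$

Condition on everything up to the end of step 1. The gradient rounds use fresh batches, so the expected change of the loss is at most

$$-\lambda kD+\tfrac12\beta\lambda^2k\,\big(k\|m\|^2+1+d\tau^2\big).$$

In a good iteration, apply (18) with $k\eta_k^2=\eta_1^2$. The resulting term $16\beta\lambda^2kJ\eta_1^2D/\gamma$ is at most $\lambda kD/2$. In a bad iteration, use $\beta\lambda^2k^2\|m\|^2\le\beta\lambda^2T^2\le\Lambda T$. In both cases the expected change is at most

$$-\tfrac12\lambda kD+\tfrac12\lambda k\gamma_0+\tfrac12\Lambda T\,\mathbf 1\{\text{bad}\}. \tag{19}$$

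Index the iterations by $i$. We have $\sum_ik_i<2T$, and the expected number of bad iterations is at most $1/T$. Summing (19) gives

$$\tfrac12\lambda\,\mathbb E\sum_ik_iD_i\le\Lambda+\Lambda+\tfrac12\Lambda.$$

Every $D_i$ is nonnegative. Hence the descent $\hat D$ of the profile used in the output iteration satisfies

$$\mathbb E\hat D\le5\gamma_0=p\gamma/8. \tag{20}$$

Next, fix the index $t\le T$ of the selected gradient round, which is independent of the run. Whether iteration $i$ finishes before this round is determined at the end of its step 1. Summing (19) over those iterations gives $\mathbb E L(\hat\theta)\le L(\theta_0)+\Lambda$. Smoothness gives $\|\nabla L\|^2\le2\beta(L-L^\star)$, so

$$\mathbb E\|\nabla L(\hat\theta)\|^2\le4\beta\Lambda. \tag{21}$$

### E.4 Comparison with the Oracle

Put $x=\|\nabla L(\hat\theta)\|$. By (20), (21) and Markov's inequality, with probability at least $1-2p-1/T$ all iterations are good, $\hat D<\gamma/8$, and $x^2\le4\beta\Lambda/p$. On this event, the definition of $\gamma$ gives

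$$x\eta_T=7Jx/n\le\gamma,\qquad x^2/\gamma\le\gamma T\le C_J. \tag{22}$$

At the output point, define $S(C)=F(C)\min\{x^2/C,x/2\}$. Since $\hat D<\gamma/8$, both $D_{h_0}$ and $D_{h_{2\hat C}}$ are less than $\gamma/4$. Lemma A.1(e) gives $S(\hat C)<\gamma$. By (7) and (17), this implies $x\hat w<\gamma$.

Step 1 stopped with $\eta_k\le\hat w$ or with $k=T$. In either case, (17) and (22) give $xw^\star\le2\gamma$. By (7), it follows that $S(C_j)\le4\gamma$ for every $j$.

Suppose that $S(C)>8\gamma$ for some $C>0$. Then $x>16\gamma$ and $C<x^2/\gamma\le C_J$. Let $C_j$ be the least grid point with $C_j\ge C$.

- If $j>1$, then $C_j\le2C$, so $S(C_j)\ge S(C)/2$.
- If $j=1$, then $C_1\le2x$, so $S(C_1)=F(C_1)x/2\ge S(C)$.

Both cases contradict $S(C_j)\le4\gamma$. Thus $S(C)\le8\gamma$ for all $C>0$. Lemma A.1(b) and (d) now give

$$D^\star(P_{\hat\theta})\le D_{h_0}+2\sup_{C>0}S(C)\le17\gamma.\qquad\square$$
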